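# Adaptive Stochastic Quantization from Few Prefix Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Stochastic Quantization (ASQ) selects the $s$ values that minimize the error of unbiasedly rounding a given $d$-dimensional vector. Once the vector is sorted and its prefix sums are stored, a closed form solves the case $s=3$. For larger $s$, the known exact algorithms read all $d$ positions again.

We determine, up to logarithmic factors, how many positions must be read. In the worst case, four values already require $\Omega(d)$ lookups, so the closed form has no extension. For i.i.d. entries from an unknown bounded density on an interval, however, we find the exact optimum in expected time $(s\log d)^{O(1)}d^{1/4}$, and we prove that the exponent $1/4$ is optimal. For arbitrary inputs, we show that a $(1+\varepsilon)$-approximation takes $\widetilde\Theta(\min\{d,s/\sqrt\varepsilon\})$ lookups and time.

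## 1 Introduction

Quantization reduces the cost of storing and sending the gradients, weights and activations of machine learning models. In *stochastic quantization*, every entry of $X\in\mathbb R^d$ is rounded without bias to one of its two neighbors in a set $Q$ of $s$ values. The ASQ problem [1, 2, 3] asks for the set with the smallest mean squared error (MSE) on the given $X$. We denote this error by $\mathrm{opt}_s$.

The QUIVER algorithm of Ben Basat, Ben-Itzhak, Mitzenmacher and Vargaftik [1] solves ASQ in two stages. It stores prefix sums of the sorted entries and of their squares, and then runs an $O(sd)$-time dynamic program. For $s=3$, its authors replace the second stage by a formula that reads a constant number of positions. Their Appendix D argues informally that this derivation does not extend to $s=4$.

This suggests a question: *how much of the preprocessed input does the second stage have to read?*

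In this paper, we answer it for exact and approximate solutions. The table counts lookups. Our algorithms' runtimes satisfy the same bounds up to a logarithmic factor.

| Values | MSE at most | Input | Upper bound | Lower bound |
|---|---|---|---|---|
| $3$ | $\mathrm{opt}_3$ | any | $O(1)$ [1] | |
| $s\ge4$ | $\mathrm{opt}_s$ | any | $d$ (trivial; for runtime see [5]) | $\Omega(d)$ |
| $s\ge4$ | $\mathrm{opt}_s$ | i.i.d., bounded density on $[0,1]$ | $(s\log d)^{O(1)}d^{1/4}$ | $\Omega(d^{1/4})$ at $s=4$ |
| $s\ge4$ | $(1+\varepsilon)\mathrm{opt}_s$ | any | $O(s\log d/\sqrt\varepsilon)$ | $\Omega(\min\{d,s/\sqrt\varepsilon\})$ |
| $s+1$ | $\mathrm{opt}_s$ | any | $O(s^{3/2}\log d)$ | $\Omega(\min\{d,s^{3/2}\})$ |

Theorems 4.3, 5.3, 6.2 and 6.3 give the precise statements and parameter ranges.

Our exact algorithm, PEEK, is deterministic, is correct on every input, and is never asymptotically slower than QUIVER. It needs no knowledge of the distribution. On each of the five distributions evaluated in [1], its expected runtime is $s^{O(1)}d^{1/4+o(1)}$. The speedup arises because sampling noise adds a random linear term to the objective, and this term confines the near-optimal solutions to a small region. The argument requires neither smoothness of the density nor uniqueness of its optimal quantizer.

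Both lower bounds come from one explicit density that has a whole curve of optimal four-value quantizers. A small change anywhere along this curve decides the optimum, and the change can be hidden from all prefix sums outside it.

## 2 Background

### 2.1 Motivation

Sorting and prefix sums are standard GPU operations, while the dynamic program is hard to parallelize. For a million entries, [1] reports 4 ms for sorting and quantizing on a GPU, and about a second for selecting $Q$. A selection stage that reads few positions avoids both the long sequential computation and the transfer of the arrays to the CPU. It also lets one preprocessing pass serve many bit budgets.

### 2.2 Preliminaries

Let $x_1\le\dots\le x_d$ with $x_1<x_d$. A *lookup* of rank $j$ returns $x_j$, $\beta_j=\sum_{i\le j}x_i$ and $\gamma_j=\sum_{i\le j}x_i^2$. Our runtimes exclude the construction of these arrays. As in [1], arithmetic and rounding to an integer take constant time.

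For real $a\le b$, put $C(a,b)=\sum_{x\in X\cap[a,b]}(b-x)(x-a)$, counting entries with multiplicity. A *solution* is a tuple $Q$ with $x_1=q_1\le\dots\le q_s=x_d$, and
$$\mathrm{MSE}(Q)=\sum_{i<s}C(q_i,q_{i+1}).$$
The values $q_2,\dots,q_{s-1}$ are *interior*. We call $Q$ *$\eta$-optimal* if $\mathrm{MSE}(Q)\le\mathrm{opt}_s+\eta$.

We use three facts from [1].

* **Quadrangle inequality.** For $a\le b\le c\le e$, we have $C(a,c)+C(b,e)\le C(a,e)+C(b,c)$. The proof is entry by entry and applies to real endpoints.
* **Dynamic program.** Given $M$ sorted candidate values with their ranks and prefix sums, $C$ can be evaluated on any pair in constant time. Using SMAWK [6], the best error for every prefix of the candidates and every number of values up to $s$ is computed in $O(sM)$ time.
* **Closed form.** If $x_k<x_l$, a *best split*, that is, a minimizer of $C(x_k,p)+C(p,x_l)$, is $p=x_{\lceil\bar r\rceil}$, where $\bar r=(lx_l-kx_k-\beta_l+\beta_k)/(x_l-x_k)$.

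Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Applying the quadrangle inequality at each index where two solutions cross gives
$$\mathrm{MSE}(Q\wedge Q')+\mathrm{MSE}(Q\vee Q')\le\mathrm{MSE}(Q)+\mathrm{MSE}(Q').\tag{1}$$

### 2.3 Existing methods

Exact ASQ takes $O(sd^2)$ time with ZipML [2] and $O(sd)$ with QUIVER. It is a shortest path problem with a prescribed number of edges in a Monge graph [7]. Chi and Lian [5] solve that problem deterministically in $O(M\log M)$ time on $M$ vertices.

White and Singal [4] give a $(1+\varepsilon)$-approximation in $O(d\log(d/\varepsilon))$ time. With $2s-2$ values, they reach the same error in $O(d\log s+s\sqrt{d/\varepsilon}\log(d/\varepsilon))$ time. These bounds include preprocessing. They also obtain a coreset of size $O(s/\sqrt\varepsilon)$ for a different objective, the largest variance of an entry.

The closest results in our model concern histograms and segmentation. After preprocessing, the schemes of Guha, Koudas and Shim [8] and Tatti [9] give $(1+\varepsilon)$-approximations in time polynomial in $s$, $1/\varepsilon$ and $\log d$, with a cubic dependence on $s$. Hyun [10] uses prefix sums to accelerate heuristics for one-dimensional $k$-means. We know of no earlier sublinear exact algorithm or lookup lower bound for ASQ.

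Several of our tools have precedents. PEEK is a form of coarse-to-fine dynamic programming [11] over grids like that of Apx. QUIVER [1]. Lemma 4.2 is in the spirit of the isolation lemmas of smoothed analysis [12]. Repeated best splits are the chord rule for convex curves, and quadratic convergence of such interpolation is classical [13, 14]. The exchange arguments for Monge costs are standard [7].

## 3 Optimization Using Candidate Points

Both of our algorithms restrict the values to a small set. To measure what this costs, define
$$N(y)=|\{j:x_j\le y\}|,\qquad H(y)=\sum_{x\in X}(y-x)_+ .$$
The function $H$ is convex, with right derivative $N$. For a finite set $P$, let $H_P$ be the linear interpolant of $H$ at $P$, and put $e_P=H_P-H\ge0$. Checking one entry at a time gives
$$C(a,b)=2\int_a^b e_{\{a,b\}}=\iint_{a\le y\le z\le b}\big(N(z)-N(y)\big)\,\mathrm dy\,\mathrm dz.\tag{2}$$
Consequently,
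$$\mathrm{MSE}(Q)=\sum_{i<s}(q_{i+1}-q_i)\big(H(q_i)+H(q_{i+1})\big)-2\int_{x_1}^{x_d}H.\tag{3}$$
If $q$ has neighbors $a$ and $b$, the part of (3) that depends on $q$ is
$$(b-a)H(q)-q\big(H(b)-H(a)\big).\tag{4}$$
Finally, if two consecutive points of $P$ are at distance $\delta$ and have $n$ entries strictly between them, then between these points
$$e_P\le n\delta/4.\tag{5}$$

**Lemma 3.1.** *Let $P\subset[x_1,x_d]$ be finite and contain $x_1,x_d$. The values of any solution $Q$ can each be rounded down or up to $P$ so that the resulting solution $Q'$ satisfies*
$$\mathrm{MSE}(Q')\le\mathrm{MSE}(Q)+\sum_{1<i<s}(q_{i+1}-q_{i-1})\,e_P(q_i).$$
*Values already in $P$ do not move.*

*Proof.* Replace $H$ by $H_P$ in the sum in (3), leaving the integral unchanged. The modified objective equals the right-hand side above at $Q$, and it equals the MSE at solutions contained in $P$.

Take a value $q\notin P$ and move all its copies together. By (4), the modified objective is affine in $q$ until $q$ meets a point of $P$ or another value. Move $q$ to the better of the two stopping points. This reduces the number of distinct values outside $P$, so repeating it proves the lemma. ∎

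With $P=X$, we recover the fact that some optimal solution consists of entries [2].

**Lemma 3.2.** *A best split of $[a,b]$ removes at least half of $C(a,b)$. Hence $\mathrm{opt}_{s+t}\le(1-\frac t{2s})\mathrm{opt}_s$ for integers $0\le t\le s$.*

*Proof.* By (2), splitting at $p$ removes $(b-a)e_{\{a,b\}}(p)$, while $C(a,b)\le2(b-a)\max e_{\{a,b\}}$. For the second claim, split the $\min\{t,s-1\}$ costliest intervals of an optimal solution. ∎

## 4 The PEEK Algorithm

Assume $s\ge3$ and rescale so that $x_1=0$ and $x_d=1$. We solve ASQ on successively finer dyadic grids and discard the cells that Lemma 3.1 excludes. The cells that remain are called *live*.

> **Algorithm 1: PEEK**
>
> 1. Start with the single live cell $[0,1]$.
> 2. For $\delta=2^{-1},2^{-2},\dots,2^{-\lceil\log_2d\rceil}$:
>    * Bisect each live cell into two closed live cells. Let $P$ consist of their endpoints together with $0$ and $1$.
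>    * Set $\eta=\delta n_{\max}/2$, where $n_{\max}$ is the largest value of $N(b)-N(a)$ over live cells $[a,b]$.
>    * For each $p\in P$, compute $F(p)$, the least MSE of a solution contained in $P$ that has $p$ as an interior value.
>    * Keep the cells having an endpoint $p$ with $F(p)\le\min F+\eta$.
> 3. Return the best solution whose interior values are entries in live cells.

A forward and a backward run of the dynamic program give all of $F$. The rank of each new midpoint is found by binary search within its parent cell. A round therefore takes $O(|P|(s+\log d))$ time.

**Lemma 4.1.** *On every input, PEEK returns an optimal solution in $O(sd)$ time. In every round, $\min F\le\mathrm{opt}_s+\eta$.*

*Proof.* Fix an optimal $Q^*\subseteq X$, and suppose its interior values lie in live cells at the start of a round. The coefficients $q^*_{i+1}-q^*_{i-1}$ sum to at most $2$. By (5) and Lemma 3.1, rounding $Q^*$ to $P$ gives a solution with MSE at most $\mathrm{opt}_s+\eta\le\min F+\eta$. Each $q_i^*$ is rounded to an endpoint of its cell, so that cell is kept. By induction, $Q^*$ is available in Step 3.

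Round $j$ has at most $2^j$ cells. By concavity of the logarithm, its binary searches take $O(2^j\log(2+d/2^j))$ time, which sums to $O(d)$. The dynamic programs take $O(sd)$ time in total. ∎

To show that few cells survive on random inputs, we use the following property of random linear perturbations.

**Lemma 4.2.** *Let $g,\psi$ be continuous functions on a nonempty compact set, with $0\le\psi\le2$. Let $\theta$ be a real random variable with density at most $\phi$. For $\eta>0$, let $D$ be the diameter of the set of values of $\psi$ at points where $g+\theta\psi$ is within $\eta$ of its minimum. Then $\mathbb E[D]\le4\sqrt{\eta\phi}$.*

*Proof.* The function $\Phi(\theta)=\min(g+\theta\psi)$ is concave, with slopes in $[0,2]$. For two such points $Q,Q'$ and any $a>0$,
$$\Phi(\theta+a)\le\Phi(\theta)+\eta+a\psi(Q),\qquad \Phi(\theta-a)\le\Phi(\theta)+\eta-a\psi(Q').$$
Adding these gives
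$$aD\le2\eta+\big[2\Phi(\theta)-\Phi(\theta+a)-\Phi(\theta-a)\big].$$
The bracket is the convolution of $(a-|\theta|)_+$ with the nonnegative measure $-\Phi''$, whose mass is at most $2$. It is therefore nonnegative, with integral at most $2a^2$. Thus $\mathbb E[D]\le2\eta/a+2a\phi$. Take $a=\sqrt{\eta/\phi}$. ∎

Our $\theta$ will be a sum of entries. A sum of $n$ independent variables with densities at most $B$ has density at most $\sqrt2B/\sqrt n$. This follows from theorems of Rogozin and Ball; see [15].

**Theorem 4.3.** *Let the entries be i.i.d. with density $f$. Suppose that $\Lambda\ge1$ satisfies $\|f\|_\infty(x_d-x_1)\le\Lambda$ with probability at least $1-1/d$. Then the expected runtime of PEEK is $(s\Lambda\log d)^{O(1)}d^{1/4}$.*

For a density on $[0,1]$, we may take $\Lambda=\|f\|_\infty$. The Normal, Exponential, TruncNorm and Weibull$(1,1)$ inputs of [1] allow $\Lambda=O(\log d)$, and the LogNormal inputs allow $\Lambda=e^{O(\sqrt{\log d})}$.

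*Proof.* By Lemma 4.1, events of probability $O(1/d)$ contribute $O(s)$ to the expectation. Condition on $x_1$ and $x_d$. We may assume that the bound involving $\Lambda$ holds and that $[x_1,x_d]$ has probability at least $1/2$. After rescaling, the other $d-2$ entries are i.i.d. from a law $\mu$ on $[0,1]$ with density at most $2\Lambda$.

Let $\mathcal E$ be the event that every interval $I$ contains at most $2d\mu(I)+c_0\log d$ entries. For a suitable constant $c_0\ge1$, it has probability at least $1-1/d$. This follows from a Chernoff bound for the $O(d^2)$ intervals between the $d$-quantiles of $\mu$. Set
$$A=4\Lambda+2c_0\log d,\qquad \tau=\frac1{128A^2s^3},\qquad G=\lceil A/\tau\rceil,\qquad\nu=\tau/G .$$
On $\mathcal E$, an interval of length $\ell\ge1/(2d)$ contains at most $Ad\ell$ entries. We may assume $\nu d\ge2c_0\log d$, since otherwise $d\le(sA)^{O(1)}$ and Lemma 4.1 suffices. In particular, $d\ge G\ge As$.

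Divide $[0,1]$ into $G$ equal *bins*. A bin $J$ is *heavy* if it contains at least $\nu d$ of the random entries and $\mu(J)\ge\nu/4$. On $\mathcal E$, the first condition implies the second.

**Step 1: each value of a near-optimal solution borders an interval containing a heavy bin.** Assume $\mathcal E$. Given any $s-1$ values, at most $d/2$ entries lie within $1/(4As)$ of one of them. Hence $\mathrm{opt}_{s-1}\ge d/(32A^2s^2)$, and Lemma 3.2 gives $\mathrm{opt}_{s-1}-\mathrm{opt}_s\ge2\tau d$.

Let $Q$ be $\tau d$-optimal and let $1<i<s$. Deleting $q_i$ raises the MSE by at least $\tau d$. Every variance is at most $1/4$, so $(q_{i-1},q_{i+1})$ contains at least $4\tau d$ entries. The bins with $q_{i-1}$, $q_i$ or $q_{i+1}$ in their interior hold at most $3Ad/G\le3\tau d$ of them. Some other bin holds at least $\nu d$ of them. Thus a heavy bin lies inside $[q_{i-1},q_i]$ or inside $[q_i,q_{i+1}]$.

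**Step 2: a heavy bin localizes the two values around it.** Fix a bin $J$, an index $j<s$ and a number $\xi>0$. Let $\mathcal K$ be the set of solutions with $J\subseteq[q_j,q_{j+1}]$. Condition on which entries fall in $J$ and on the values of all other entries, and suppose that $J$ is heavy. We do not condition on $\mathcal E$ in this step.

Let $\theta$ be the sum of the random entries in $J$. Expanding their variances shows that on $\mathcal K$,
$$\mathrm{MSE}(Q)=g(Q)+\theta\,(q_j+q_{j+1})-Z.$$
Here $g$ is fixed by the conditioning, and $Z$, the sum of squares of these entries, does not depend on $Q$. The entries are conditionally independent, with densities at most $8\Lambda/\nu$. So $\theta$ has density at most
$$\phi=8\sqrt2\,\Lambda\,\nu^{-3/2}d^{-1/2}.$$
Apply Lemma 4.2 on $\mathcal K$, with $\psi=q_j+q_{j+1}$ and tolerance $2\xi$. The resulting diameter $D_{j,J}$ has conditional expectation at most $4\sqrt{2\xi\phi}$.

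If $Q,Q'\in\mathcal K$ are $\xi$-optimal, then $Q\wedge Q'$ and $Q\vee Q'$ lie in $\mathcal K$ and are $2\xi$-optimal by (1). Therefore
$$|q_j-q_j'|+|q_{j+1}-q_{j+1}'|=\psi(Q\vee Q')-\psi(Q\wedge Q')\le D_{j,J}.$$

**Step 3: counting cells.** Consider the round with cell length $\delta$, and put $\xi=Ad\delta^2$. If $\xi>\tau d$, there are at most $1/\delta<\sqrt{A/\tau}$ cells.

Otherwise, on $\mathcal E$ we have $2\eta\le\xi$. By Lemma 4.1, every endpoint that passes the test is an interior value of a $\xi$-optimal solution. Endpoints are multiples of $\delta$, so by Steps 1 and 2 the number that pass is at most
$$\sum_{j<s}\ \sum_{J\text{ heavy}}2\,(1+D_{j,J}/\delta).$$
This sum has expectation $O\big(sG(1+\sqrt{Ad\phi})\big)=(sA)^{O(1)}d^{1/4}$, and each such endpoint keeps at most two cells.

There are $O(\log d)$ rounds. On $\mathcal E$, each cell of the last round contains at most $A$ entries, which also bounds the cost of the final dynamic program. ∎

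## 5 The Approximate PEEK Algorithm

We now turn to arbitrary inputs. A uniform grid cannot give a relative error guarantee, because $\mathrm{opt}_s$ may be arbitrarily small compared with $(x_d-x_1)^2$. We instead choose candidates by rank, starting from the closed form.

The *greedy procedure* begins with $\{x_1,x_d\}$. At each step it computes the best split of every current interval and performs the one that removes the most error. It stops if the error reaches zero. With a heap, $n$ steps take $O(n)$ lookups and $O(n\log n)$ time. The next lemma is proved in Appendix A.

**Lemma 5.1.** *Let $s\ge3$. With at most $2s-3$ values, the greedy procedure has MSE at most $\mathrm{opt}_s$. After $3s$ steps, each of its intervals has cost at most $2\,\mathrm{opt}_s/s$.*

Run $3s$ greedy steps and consider a resulting interval $K=[x_k,x_l]$, of width $w$ and cost $C(K)$. The number $\bar r$ in the closed form is the average of $N$ over $K$. By (2),
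$$w\int_K|N-\bar r|\le\iint_{K\times K}|N(y)-N(z)|\,\mathrm dy\,\mathrm dz=2C(K).$$

**Blocks.** Recursively bisect the rank range $[k,l]$. Stop at a range $[u,v]$ if $v=u+1$, or if its distance from each of $k$, $l$ and $\bar r$ is at least $2(v-u)$. Only $O(1)$ ranges are bisected at each depth, so this produces $O(\log(2+l-k))$ ranges.

A final range with $m=v-u\ge2$ and $w_B=x_v-x_u>0$ defines a *block* $B=[x_u,x_v]$. Since $|N-\bar r|\ge2m$ inside $B$,
$$m\,w\,w_B\le C(K).\tag{6}$$

**Refinement.** Fix an integer $\kappa\ge1$. Divide each block as evenly as possible by rank into $\kappa$ parts. Then divide each part of width $w'>0$ evenly by rank into $\lceil\kappa w'/w_B\rceil$ pieces. Parts and pieces may be empty.

A block yields at most $2\kappa$ pieces. A piece has width at most $w'$ and at most $(m/\kappa)\cdot w_B/(\kappa w')$ interior ranks. Let $P$ contain the entries at all range, part and piece boundaries. By (5),
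$$e_P\le\frac{m\,w_B}{4\kappa^2}\quad\text{on }B,\tag{7}$$
and $e_P=0$ outside the blocks. Concavity of the logarithm gives $|P|=O(\kappa s\log(2+d/s))$.

The resulting algorithm, Apx. PEEK, returns the best solution contained in $P$. The difficulty in analyzing it is that Lemma 3.1 multiplies (7) by the distance between two optimal values, which can be far larger than $w$. The next lemma charges that case to the optimum's own error.

**Lemma 5.2.** *Let $a<q<b$ be consecutive distinct values of an optimal solution, with $q$ in the interior of a block $B\subseteq K$. Then*
$$(b-a)\,m\,w_B\le5\max\{C(K),\ C(a,q)+C(q,b)\}.$$

*Proof.* Since $q$ minimizes (4), the number $r=(H(b)-H(a))/(b-a)$ is a subgradient of $H$ at $q$. Hence $u\le r\le v-1$, and $N\le r$ to the left of $q$ while $N\ge r$ to its right. As $r$ is also the average of $N$ on $[a,b]$, we may define
$$\Gamma=\int_a^q(r-N)=\int_q^b(N-r).$$

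Call $z\in[a,b]$ *near* if $|N(z)-r|\le2m$, and *far* otherwise. A near point satisfies $k\le N(z)\le l-1$, so it lies in $K$. The far points have total length at most $2\Gamma/(2m)$. Thus
$$(b-a)m\le wm+\Gamma.$$
If $\Gamma\le4wm$, the lemma follows from (6).

Suppose $\Gamma>4wm$. Near points contribute at most $2wm$ to each integral defining $\Gamma$, so far points contribute at least $\Gamma/2$ to each. In particular, there are far points on both sides of $q$, which implies $B\subseteq[a,b]$. For $y$ in the interior of $B$ and any far $z$,
$$|N(z)-N(y)|\ge|N(z)-r|-m\ge\tfrac12|N(z)-r|.$$
Integrate this over the pairs $y,z$ on the same side of $q$. By (2), we get $C(a,q)+C(q,b)\ge w_B\Gamma/4$. Since $(b-a)m\le\frac54\Gamma$, the lemma follows. ∎

**Theorem 5.3.** *Let $s\ge3$, $\varepsilon\ge0$ and an integer $t\ge0$ satisfy $0<\varepsilon+t/s\le1$. On every input, Apx. PEEK finds at most $s+t$ values with MSE at most $(1+\varepsilon)\mathrm{opt}_s$, using*
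$$M=O\!\left(\frac{s\log(2+d/s)}{\sqrt{\varepsilon+t/s}}\right)$$
*lookups and $O(M\log M)$ time.*

*Proof.* First let $t=0$. Apply Lemma 3.1 to an optimal solution with repeated values removed. By (7) and Lemmas 5.1 and 5.2, rounding it to $P$ adds at most
$$\frac5{4\kappa^2}\sum_{i\text{ interior}}\Big(\frac{2\,\mathrm{opt}_s}s+C(q_{i-1},q_i)+C(q_i,q_{i+1})\Big)\le\frac{5\,\mathrm{opt}_s}{\kappa^2}.$$
Take $\kappa=\lceil\sqrt{5/\varepsilon}\rceil$. The costs between points of $P$ satisfy the quadrangle inequality, so the best solution in $P$ is found in $O(M\log M)$ time by [5]. QUIVER would take $O(sM)$.

For $t>0$, run this algorithm with $s+t$ values and accuracy $\varepsilon+t/(2s)$. By Lemma 3.2, its MSE is at most $(1+\varepsilon+\frac t{2s})(1-\frac t{2s})\mathrm{opt}_s\le(1+\varepsilon)\mathrm{opt}_s$. ∎

## 6 Lower Bounds

The bounds in this section allow randomization and unlimited computation between lookups. They use the following observation. Suppose two inputs agree outside a window and have the same count, sum and sum of squares inside it. Then every lookup of an entry outside the window has the same answer on both.

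For a measure $\mu$ on $[0,1]$, define
$$h_\mu(y)=\int\min(x,y)\big(1-\max(x,y)\big)\,\mathrm d\mu(x),\qquad V_\mu(p,q)=q\,h_\mu(p)+(1-p)\,h_\mu(q).$$
Viewing an input in $[0,1]$ as a counting measure, we have $h_X(y)=yH(1)-H(y)$. So (2) gives, for $p\le q$,
$$C(0,p)+C(p,q)+C(q,1)=C(0,1)-V_X(p,q).\tag{8}$$

Our hard inputs are built from the probability density
$$f_0(x)=\frac1{2\max(x,1-x)}+10(1-\ln2)\cdot\mathbf 1\big[\,|x-\tfrac12|\le\tfrac1{20}\big],\qquad x\in[0,1].$$

**Lemma 6.1.** *We have $V_{f_0}\le1/(2e)$. Equality holds at $(p(q),q)$ for every $q\in[0.6,0.65]$, where $p(q)=1-1/(eq)\in(0.38,0.44)$.*

*Proof.* Let $h=h_{f_0}$ and $\varphi(y)=-\frac12y\ln y$. Both vanish at $1$ and have slope $-\frac12$ there. Also, $h''=-f_0$ and $\varphi''=-1/(2y)$. Hence $h\le\varphi$ on $[\frac12,1]$, with equality on $[0.55,1]$.

On $[0,\frac12]$, the function $\varphi(y)-\varphi(1-y)$ is concave and vanishes at both ends. So there $h(y)=h(1-y)\le\varphi(1-y)\le\varphi(y)$. Using the symmetry of $h$ once more,
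$$V_{f_0}(p,q)\le q\,\varphi(1-p)+(1-p)\,\varphi(q)=\varphi\big(q(1-p)\big)\le\frac1{2e}.$$
At the stated pairs, $q$ and $1-p$ exceed $0.55$ and have product $1/e$. ∎

**Theorem 6.2.** *Suppose an algorithm finds an optimal solution for $s=4$ with probability at least $2/3$ whenever the entries are i.i.d. from a density $f$ on $[0,1]$ with $\frac14\le f\le5$. Then on some such density it makes $\Omega(d^{1/4})$ lookups in expectation.*

*Proof.* By Markov's inequality, it suffices to consider algorithms that make at most $T$ lookups and succeed with probability at least $1/2$. Let $\omega=c_1d^{-1/4}$ for a large constant $c_1$. Place $n=\lfloor1/(20\omega)\rfloor$ disjoint open windows of length $\omega$ in $[0.6,0.65]$.

Let $L$ be the Legendre polynomial of degree five on $[0,1]$. It satisfies $|L|\le1$, is odd about $\frac12$, and is orthogonal to all polynomials of degree at most four. For a window $W=(a,a+\omega)$, define the admissible density
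$$f_W(x)=f_0(x)+\tfrac14L\big((x-a)/\omega\big)\cdot\mathbf 1_W(x).$$
Let $X$ and $X_W$ be samples from $f_0$ and $f_W$.

**The optimum lies in $W$.** The difference $h_{f_W}-h_{f_0}$ vanishes outside $W$, because the kernel is then affine on $W$. Inside $W$ it equals $\omega^2\zeta((y-a)/\omega)$, where $\zeta''=-L/4$ and $\zeta(0)=\zeta(1)=0$. The function $\zeta$ is nonzero and odd about $\frac12$, so its maximum $\zeta_0$ is positive. By Lemma 6.1,
$$\max V_{f_W}\ge\frac1{2e}+\frac{\zeta_0\omega^2}2,\qquad\text{whereas}\qquad V_{f_W}(p,q)\le\frac1{2e}\quad\text{if }p,q\notin W.$$

With probability at least $0.99$, two things hold for $X_W$. Its empirical distribution function is uniformly within $O(d^{-1/2})$ of the true one, by the Dvoretzky–Kiefer–Wolfowitz inequality. Also, $x_1$ and $1-x_d$ are $O(1/d)$. Then (8) gives
$$\mathrm{MSE}(x_1,p,q,x_d)=C(0,1)-d\,V_{f_W}(p,q)\pm O(\sqrt d),$$
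with an absolute implied constant. The gap above contributes $\zeta_0c_1^2\sqrt d/2$. For large $c_1$, every optimal solution therefore has an interior value in $W$.

**The change is hidden.** Write $f_0$ as a mixture that gives weight $\omega/4$ to the uniform law on $W$. The density $f_W$ differs only in this component, whose rescaled density becomes $1+L$. Generate $X$ and $X_W$ using the same component choices and the same draws from the common component. The number of remaining draws tends to infinity in probability.

For a rescaled draw $U$, the vector $(U,U^2)$ has the same mean and the same nonsingular covariance under both laws, since the first four moments agree. Under either law, the sum of two independent copies has a density in $\mathbb R^2$.

We use the central limit theorem in total variation [16, §19]: normalized sums of bounded i.i.d. vectors converge to their Gaussian limit in total variation if some partial sum has a density. The two laws of $(\sum U,\sum U^2)$ are thus at distance $o(1)$. We can therefore couple $X$ and $X_W$ so that, with probability $1-o(1)$, all lookups outside $W$ agree.

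**Conclusion.** On $X$, the algorithm reads an entry or outputs an interior value in at most $T+2$ windows. If $W$ is not among them and the coupling succeeds, it gives the same output on $X_W$. For a uniformly random $W$, its success probability on $X_W$ is thus at most $(T+2)/n+0.01+o(1)$. Hence $T=\Omega(n)$. ∎

Without sampling noise, each window needs only a constant number of entries. This gives the following result, proved in Appendix B.

**Theorem 6.3.** *There is a constant $c>0$ with the following property. Let $4\le s\le cd$, and let $\varepsilon\ge0$ and an integer $t\ge0$ satisfy $\varepsilon+t/s\le c$. Suppose that on every input, with probability at least $2/3$, an algorithm outputs at most $s+t$ values with MSE at most $(1+\varepsilon)\mathrm{opt}_s$. Then on some input its expected number of lookups is*
$$\Omega\big(\min\{d,\ s/\sqrt{\varepsilon+t/s}\}\big).$$
*For $\varepsilon=t=0$, the bound is $\Omega(d)$.*

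In particular, no formula that reads $o(d)$ positions of QUIVER's arrays solves the case $s=4$. This confirms the obstacle anticipated in [1, Appendix D].

## 7 Discussion

Going from three values to four raises the worst-case cost of exact ASQ from $O(1)$ lookups to $\Theta(d)$. Sampling noise lowers it to $\widetilde\Theta(d^{1/4})$. A fixed relative error, or one spare value, makes the dependence on $d$ at most logarithmic on every input.

**Limitations:** Our results concern the selection of $Q$. Building the arrays still requires a sort and a linear scan. The polynomial factor in Theorem 4.3 is large, and we have not evaluated the algorithms experimentally. Theorem 6.2 is proved only for $s=4$, and individual distributions may be much easier than the class it considers.

**Open problems:** A factor of $\log(2+d/s)$ separates Theorems 5.3 and 6.3. We also do not know whether the exponent $1/4$ is achievable for all i.i.d. inputs, including those without a density.

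## A Proof of Lemma 5.1

Apply best splits recursively until every interval has cost zero. This defines a finite binary tree of splits. The *gain* of a split is the error it removes. By Lemma 3.2, a split's gain is at least the cost it leaves behind, and hence at least the gain of either child. The greedy procedure therefore performs the splits of this tree in nonincreasing order of gain. After $j$ steps, its error is no larger than that of any rooted subtree with at most $j$ splits.

We claim that for every interval $[a,b]$ of the tree and every $n\ge1$, some rooted subtree with at most $2n-1$ splits is as accurate on $[a,b]$ as the best $n$ interior values $u_1\le\dots\le u_n$. This is immediate if $n=1$ or $C(a,b)=0$.

Otherwise, let $p$ be the best split. If $p<u_1$, the optimality of $p$ and the quadrangle inequality give
$$C(a,p)-C(a,u_1)\le C(u_1,b)-C(p,b)\le C(u_1,u_2)-C(p,u_2).$$
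Thus replacing $u_1$ by $p$ does not increase the error. The case $p>u_n$ is symmetric. We may therefore assume $u_k\le p\le u_{k+1}$ for some $1\le k<n$.

Insert $p$, which cannot increase the error, and apply induction to $[a,p]$ with $k$ values and to $[p,b]$ with $n-k$ values. This uses at most $1+(2k-1)+(2(n-k)-1)=2n-1$ splits and proves the claim. Taking $n=s-2$ gives the first statement.

It follows that steps $2s+1,\dots,3s$ gain at most $\mathrm{opt}_s$ in total. Every split available after them has gain at most $\mathrm{opt}_s/s$, and Lemma 3.2 gives the second statement. If the procedure stops earlier, all costs are zero. ∎

## B Proof of Theorem 6.3

Set
$$m=\Big\lfloor\min\big\{d/s,\ (7(\varepsilon+t/s))^{-1/2}\big\}\Big\rfloor .$$
By choosing $c$ small, we may assume that $m$ exceeds any desired constant. We prove a lower bound of $\Omega(sm)$.

**One gadget.** Cut $[0,1]$ into $m$ intervals of equal $f_0$-probability. Each has length at most $2/m$. Let $Y$ consist of their $m$ conditional means, together with $0$ and $1$.

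The kernel defining $h(y)$ is $1$-Lipschitz, and it is affine on all but at most one of these intervals. Hence $|h_Y-mh_{f_0}|\le2/m$. By (8) and Lemma 6.1, the solution $(0,p(q),q,1)$ is $(8/m)$-optimal for $Y$ for every $q\in[0.6,0.65]$.

Let $o_k$ be the optimal error for $Y$ with $k\ge2$ values. The sequence $o_k$ is convex. To see this, repeat both endpoints of an optimal solution with $k-1$ values, and apply (1) to it and an optimal solution with $k+1$ values. Their minimum and maximum each have a repeated endpoint, so $2o_k\le o_{k-1}+o_{k+1}$. With $\lambda=o_4-o_5\in[0,m]$, it follows that
$$o_k\ge o_4-\lambda(k-4)\qquad\text{for all }k\ge2.\tag{9}$$

**A hidden improvement.** Put $w=40/m$, and place $n=\lfloor m/8000\rfloor$ disjoint open windows of length $10w$ in $[0.6,0.65]$. Every open subinterval of $[0,1]$ of length $w$ contains an entry of $Y$. In a window $(a,a+10w)$, choose entries
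$$y_j\in\big(a+(2j-1)w,\ a+2jw\big),\qquad j=1,2,3,4.$$

Move $y_1$ and $y_2$ toward each other by $w/2$ each. This lowers the sum of squares by $w(y_2-y_1)-w^2/2\in(0,3w^2)$. Moving $y_3$ and $y_4$ apart by $\rho$ each raises it by $2\rho(y_4-y_3)+2\rho^2$. Some $\rho\in(0,w)$ therefore restores it.

The modified gadget $Y'$ has the same count, sum and sum of squares in the window as $Y$. The difference $h_{Y'}-h_Y$ vanishes outside the *core* $(a+w,a+9w)$. It is at most $w/2$ everywhere, and it equals $w/2$ at $q=a+2.5w$. Using this $q$ in (8), the optimal four-value error of $Y'$ is at most
$$o_4+8/m-w/4=o_4-2/m.$$

**The input.** Let $g=\lfloor s/4\rfloor\ge s/7$. Take $g$ translates of $Y$ and $s-4g$ single entries, all separated by a large distance. This uses at most $sm\le d$ entries. Pad with copies of the smallest entry. In each gadget, independently modify one uniformly random *special* window. The resulting input satisfies
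$$\mathrm{opt}_s\le g(o_4-2/m),\qquad\text{and in particular}\qquad\mathrm{opt}_s\le gm.\tag{10}$$

**A correct output finds many special windows.** Consider a correct output, and let $Z$ count the special windows in which it has a value. Round it to entries by Lemma 3.1, without increasing its error. Both margins of each special window contain entries, so no value from outside that window moves into its core.

The rounded solution contains every single entry and both ends of every gadget. Indeed, omitting one would create a variance that grows without bound with the separation, whereas the error is at most $2gm$. So the gadgets receive at most $4g+t$ values in total.

By (9), the rounded solution has error at least $go_4-tm$ on the unmodified input. By (3), modifying a gadget lowers this error by at most $w$, and only if the solution has a value in its core. Comparing with (10),
$$go_4-tm-40Z/m\le go_4-2g/m+\varepsilon gm.$$
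Our choice of $m$ gives $m^2(t+\varepsilon g)\le g$. Hence $Z\ge g/40$ for a correct output, and $\mathbb E[Z]\ge g/60$.

**Finding them takes many lookups.** Say that the algorithm *probes* a window when it reads an entry there or outputs a value there. If it makes $T$ lookups in expectation, it makes at most $T+s+t$ probes in expectation.

Until a gadget's special window is probed, no answer depends on which of its windows is special. The probability that this window is among the first $n/120$ distinct windows probed in the gadget is thus at most $1/120$. The expected number of gadgets with more than $n/120$ probes is at most $120(T+s+t)/n$. Therefore
$$\frac g{60}\le\mathbb E[Z]\le\frac g{120}+\frac{120\,(T+s+t)}n .$$
Since $t\le s$ and $m$ is sufficiently large, this gives $T=\Omega(gn)=\Omega(sm)$. Some input in the support of the construction attains this expectation. ∎
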